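# CrowdSelect Revisited: An Elementary Proof of the Corrected Accuracy Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CrowdSelect hires crowd workers greedily under a budget and fuses their answers by a weighted vote. Its main theorem gives three exponential error bounds, based on the Hoeffding-Azuma, McDiarmid, and Chernoff inequalities. We derive all three from one stronger bound, with a short proof that uses no concentration inequality. As in the original analysis, workers are independent and weighted by their true log-odds. The printed theorem needs some repair: the budget must lie in a natural range, and the undefined average score cannot be an unweighted mean in general, although a cost-weighted mean works. Under these conventions we prove the second and third bounds for all weights, and the first when the weights are at most 1. The first bound is false without such a restriction, and we determine exactly the worker accuracies for which it is guaranteed.

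## 1. INTRODUCTION

Crowdsourcing platforms let a requester buy many inexpensive answers to the same question. Because workers differ in reliability and price, the requester must decide whom to hire, and would like to know how much accuracy a given budget will buy.

Qiu, Squicciarini, Carminati, Caverlee, and Khare [9] address this problem with *CrowdSelect*, which ranks workers by a quality-to-cost score and hires them in that order. Their main guarantee [9, Theorem 4.2] consists of three upper bounds on the probability of a wrong answer, each resting on a different concentration inequality.

We show that none of these inequalities is needed. Consider independent workers weighted by their true log-odds. Let $B$ be the budget, $c_{\max}$ the largest cost, and $\bar a$ the cost-weighted mean score. If $B-c_{\max}$ lies between zero and the cost of the whole pool, the error probability is at most

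$$\exp\left(-\bar a(B-c_{\max})/4\right).$$

The McDiarmid and Chernoff bounds of [9] are weakenings of this estimate. So is the Hoeffding-Azuma bound when all weights are at most 1.

These conditions are not printed in [9], but the theorem is false if they are dropped. In particular, the Hoeffding-Azuma bound already fails for a pool of four identical workers. We therefore prove a corrected statement, with the original constants, and justify each correction by a counterexample.

Section 2 outlines the argument, and Section 3 fixes the model. Section 4 completes the proof. Section 5 examines the hypotheses and compares the proof with the alternatives. Sections 6 and 7 discuss earlier work and conclude.

## 2. OVERALL APPROACH

The proof has two components: *answer pairing* and *budget accounting*. They meet at the expected margin $\Phi$ of the weighted vote.

*Answer pairing* compares each pattern of answers with its opposite. The product of their probabilities is the same for every pair, and a pattern that misleads the vote is never the likelier of the two. Together with a comparison of two power series, this bounds the error by $e^{-\Phi/4}$.

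*Budget accounting* notes that a worker's score is exactly the margin bought per unit of cost. Hiring in order of score therefore gives $\Phi\ge \bar a(B-c_{\max})$.

## 3. WORKER MODEL

### 3.1 Framework and notations

Fix a binary task and, by symmetry, let its true label be $+1$. The workers in $\mathcal U=\{1,\dots,N\}$ give independent answers $Y_i\in\{-1,1\}$. Worker $i$ costs $c_i>0$ and is correct with probability $p_i\in(0,1)$. Table 1 lists the other notations.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $d_i=2p_i-1$ | Expected answer of worker $i$ |
| $w_i=\ln\frac{p_i}{1-p_i}$ | Weight (utility) of worker $i$ |
| $a_i=w_id_i/c_i$ | Score of worker $i$ |
| $c(S)=\sum_{i\in S}c_i$ | Cost of a set $S$ |
| $\Phi(S)=\sum_{i\in S}w_id_i=\sum_{i\in S}a_ic_i$ | Expected margin of $S$ |
| $P(S)=\Pr\{\sum_{i\in S}w_iY_i\le 0\}$ | Error probability of $S$ |

Ties count as errors, so our bounds hold for every tie-breaking rule.

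Reversing a worker's answer negates $Y_i$, $w_i$, and $d_i$, which changes neither the vote nor the score. As in [9], we may thus take all $p_i\ge 1/2$. The subscripts $\min$ and $\max$ denote extremes over $\mathcal U$ after this conversion. We assume $w_{\max}>0$, so that the bounds below are defined.

In [9], $p_i$ denotes both an error rate and an accuracy. We use the accuracy, as do the problem formulation and Algorithm 1 of that paper. Section 5.1 treats the other reading.

### 3.2 Workers' utility function

The following lemma is the only analytic step in the proof.

**Lemma 3.1.** *Every worker satisfies $d_i\le w_i/2$ and $1-d_i^2\le e^{-w_id_i/2}$.*

*Proof.* Dropping the index, we have $0\le d<1$ and

$$\frac w2=\frac12\ln\frac{1+d}{1-d}=d+\frac{d^3}{3}+\frac{d^5}{5}+\cdots\ \ge\ d.$$

Multiplying the series by $d$ and comparing coefficients gives

$$\frac{wd}{2}=\sum_{k\ge1}\frac{d^{2k}}{2k-1}\ \le\ \sum_{k\ge1}\frac{d^{2k}}{k}=-\ln(1-d^2).\qquad\square$$

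## 4. WORKER SELECTION

We first bound the error of an arbitrary set of workers, and then apply the bound to the set that CrowdSelect hires.

### 4.1 The error of a set of workers

Both bounds on $P(S)$ in the next lemma are known [1, 3, 8]. We prove them directly.

**Lemma 4.1.** *For every $S\subseteq\mathcal U$,*

$$P(S)\ \le\ \prod_{i\in S}\sqrt{1-d_i^2}\ \le\ e^{-\Phi(S)/4}.\tag{1}$$

*Proof.* Let $n=|S|$. An answer pattern $y\in\{-1,1\}^S$ has probability $\pi(y)=\prod_{i\in S}(1+d_iy_i)/2$, so

$$\frac{\pi(y)}{\pi(-y)}=\exp\Big(\sum_{i\in S}w_iy_i\Big).$$

If $y$ causes an error, this ratio is at most 1, and hence

$$\pi(y)\le\sqrt{\pi(y)\pi(-y)}=2^{-n}\prod_{i\in S}\sqrt{1-d_i^2}.$$

There are at most $2^n$ such patterns, which gives the first inequality. Lemma 3.1 gives the second. $\square$

### 4.2 The guarantee for CrowdSelect

#### 4.2.1 Algorithm

Number the workers so that $a_1\ge\dots\ge a_N$. CrowdSelect scans them in this order and hires each worker whose cost fits in the remaining budget. Let $S$ be its output, and let $K=\{1,\dots,k\}$ be the longest initial segment with $c(K)\le B$. Then $K\subseteq S$.

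The statement in [9] gives no range for $B$ and does not define $\bar a$. We assume

$$0\le B-c_{\max}\le c(\mathcal U),\qquad 0\le\bar a\le\frac{\Phi(K)}{c(K)}.\tag{2}$$

The first condition holds whenever the requester can afford any single worker but not all of them.

The second allows $\bar a$ to be the cost-weighted mean score of the pool, $\Phi(\mathcal U)/c(\mathcal U)$, or of the hired workers, $\Phi(S)/c(S)$. Indeed, no score outside $K$ exceeds any score in $K$, so enlarging $K$ cannot raise its cost-weighted mean. When costs are equal, these are the ordinary means.

#### 4.2.2 Theoretical analysis

Items 1)–3) below are the three bounds of [9, Theorem 4.2].

**Theorem 4.1.** *In the model of Section 3.1 and under (2), the set $S$ hired by CrowdSelect satisfies*

$$P(S)\le\exp\left(-\frac{\bar a(B-c_{\max})}{4}\right).\tag{3}$$

*The right-hand side is at most each of the following:*

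*1) the Hoeffding-Azuma bound, $\exp\left(-\dfrac{c_{\min}\bar a^2(B-c_{\max})^2}{2B}\right)$, provided that $w_{\max}\le1$;*

*2) the McDiarmid bound, $\exp\left(-\dfrac{\bar a^2(B-c_{\max})^2}{2Nw_{\max}^2}\right)$;*

*3) the Chernoff bound, $\exp\left(-\dfrac{\bar a^2(B-c_{\max})^2c_{\min}}{12Bw_{\max}p_{\max}}\right)$.*

*Proof.* Put $G=\bar a(B-c_{\max})\ge0$ and $n=|S|$. We have $c(K)\ge B-c_{\max}$: if $k<N$ this holds because worker $k+1$ did not fit, and if $k=N$ it is part of (2). Therefore

$$\Phi(S)\ge\Phi(K)\ge\bar a\,c(K)\ge G,$$

and Lemma 4.1 gives (3).

The three bounds have the form $e^{-G^2/D}$, where $D$ is respectively

$$\frac{2B}{c_{\min}},\qquad 2Nw_{\max}^2,\qquad \frac{12Bw_{\max}p_{\max}}{c_{\min}}.$$

So it suffices to check that $4G\le D$. From $G\le\sum_{i\in S}w_id_i$, together with $d_i\le w_i/2$ and $d_i\le p_i$, we get

$$4G\le 2nw_{\max}^2\qquad\text{and}\qquad 4G\le4nw_{\max}p_{\max}.\tag{4}$$

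Since $n\le B/c_{\min}$ and $n\le N$, the first inequality in (4) gives 1) and 2), and the second gives 3). $\square$

By (4), the constant 12 in 3) can be lowered to 4. Also, 1) holds for all weights if its denominator $2B$ is replaced by $2Bw_{\max}^2$. All the bounds pass to any fusion method at least as accurate as the weighted vote.

The same check recovers the bounds for a fixed set in [9, Theorem 4.1], which the proof above did not use.

**Corollary 4.1.** *Let $S$ be any set with $\Phi(S)>0$, and let $\mu=\sum_{i\in S}w_i(1-p_i)$, so that $\Phi(S)=\sum_{i\in S}w_i-2\mu$. Then $P(S)\le e^{-\Phi(S)^2/D}$ for $D=2\sum_{i\in S}w_i^2$. If $w_{\max}\le1$, this also holds for $D=2|S|$ and $D=12\mu$.*

*Proof.* By Lemma 4.1 it suffices that $4\Phi(S)\le D$. The first two cases follow from $d_i\le w_i/2$. In the last, $w_i\le1$ gives $d_i\le1/2$ and $1-p_i\ge1/4$, so $d_i\le3(1-p_i)$. $\square$

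## 5. VALIDATION

The proof is now complete. This section shows why the printed statement had to be corrected, and then compares our argument with other routes to the theorem.

### 5.1 Necessity of the corrections

**Large weights.** Take four workers of cost 1 and accuracy $0.99$, and let $B=3$. Three are hired, and

$$P(S)=3(0.01)^2(0.99)+(0.01)^3=2.98\times10^{-4}.$$

Every score equals $0.98\ln 99>4.5$, so every way of averaging gives $G>9$. Bound 1) would then give $P(S)<e^{-13.5}<2\times10^{-6}$, which is false. The same instance refutes the cases $D=2|S|$ and $D=12\mu$ of Corollary 4.1 if the weight restriction is dropped.

The exact range of bound 1) is as follows.

**Proposition 5.1.** *Let $E\subseteq[1/2,1)$. Bound 1) on $P(S)$ holds for all instances that satisfy (2) and have all accuracies in $E$ if and only if every $p\in E$ satisfies*

$$(wd)^2\le-\ln(1-d^2),\qquad\text{where } d=2p-1,\quad w=\ln\frac{p}{1-p}.\tag{5}$$

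*Proof.* Suppose (5) holds on $E$. The first inequality in (1) and the Cauchy–Schwarz inequality give

$$P(S)\le\exp\Big(-\frac12\sum_{i\in S}(w_id_i)^2\Big)\le\exp\Big(-\frac{\Phi(S)^2}{2n}\Big).$$

Bound 1) follows from $\Phi(S)\ge G\ge 0$ and $n\le B/c_{\min}$.

Conversely, let $p\in E$. Since (5) is trivial at $p=1/2$, assume $p>1/2$. Take $2m+2$ workers of cost 1 and accuracy $p$, with $B=2m+1$ and $\bar a=wd$. The vote is wrong when exactly $m$ hired workers are correct. The largest of the $2m+2$ binomial coefficients is at least their mean, so

$$P(S)\ge\binom{2m+1}{m}p^m(1-p)^{m+1}\ge\frac{1-p}{m+1}(1-d^2)^m.$$

Bound 1) says that $P(S)\le\exp\left(-2m^2(wd)^2/(2m+1)\right)$. Taking logarithms, dividing by $m$, and letting $m\to\infty$ yields (5). $\square$

Condition (5) fails at $p=3/4$, where $(wd)^2>0.30$ and $-\ln(1-d^2)<0.29$. Since $w=\ln3<1.1$ there, the restriction $w_{\max}\le1$ cannot be relaxed even to $w_{\max}\le1.1$. The numerical illustration in [9] has $w_{\max}=0.90$ and meets the restriction.

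**The budget range.** For a fixed pool and fixed $\bar a>0$, all three bounds tend to 0 as $B\to\infty$, while the error settles at $P(\mathcal U)>0$. At the other end, take two workers of accuracy $0.6$ and costs $1$ and $C>1$, with $B=1$ and $\bar a=a_1$. The error is $0.4$, but all three bounds tend to 0 as $C\to\infty$. Thus neither budget inequality in (2) can be dropped.

**The average score.** Take four workers of accuracy $0.6$ and costs $\varepsilon,1,1,1$, with $0<\varepsilon<1/2$ and $B=2.5$. Three are hired, and $P(S)=0.352$. The unweighted mean score, over the pool or over $S$, has order $1/\varepsilon$. With this choice of $\bar a$, all three bounds would tend to 0 as $\varepsilon\to0$.

**The meaning of $p_{\max}$.** Suppose $p_{\max}$ in 3) is read as the largest error rate. The instance with accuracy $0.99$ then makes the bound smaller than $e^{-48}$, so this reading is false in general. It is valid when $w_{\max}\le1$. In that case every error rate, before or after conversion, is at least $1/4$. Hence $d_i\le1/2\le3p_{\max}$ and $4G\le12nw_{\max}p_{\max}$, as the proof requires.

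**The PAC bound.** We do not claim the separate statement [9, Theorem 4.3], which cannot hold as printed. For the identical workers in the proof of Proposition 5.1 and a fixed confidence parameter, its right-hand side is $1/2-\Theta(\sqrt B)$, which is eventually negative.

### 5.2 Comparison with other proofs

Table 2 lists the routes to the theorem that we know. Each also needs a greedy estimate such as $\Phi(S)\ge G$. The conference version of [9] names its tools but defers the details to an extended manuscript, which we have not consulted.

**Table 2: The comparison of different proofs**

| Route | Tools for bounding the error | Bounds reached |
|---|---|---|
| Qiu et al. [9] | Hoeffding-Azuma, McDiarmid, and Chernoff inequalities | One per inequality |
| Hoeffding [4] alone | Exponential Markov inequality, Hoeffding's lemma, choice of a parameter | 1) and 2) |
| Through Berend and Kontorovich [1] | Exponential Markov inequality, Kearns–Saul inequality, choice of a parameter | All, using (4) |
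| This paper | Pairing opposite patterns, comparing two series | All, using (4) |

Hoeffding's inequality alone cannot give 3) for all weights. Its exponent $\Phi(S)^2/(2\sum_{i\in S}w_i^2)$ never exceeds $|S|/2$. In contrast, for identical workers and a fixed budget $B>c_{\max}$, the exponent in 3) grows without bound as their accuracy approaches 1.

The route through [1] is strong enough, but it rests on the Kearns–Saul inequality [5], a refinement of Hoeffding's lemma that is considerably harder to prove. In our argument, its place is taken by the inequality $2k-1\ge k$.

## 6. RELATED WORK

Accuracy guarantees under a budget have been studied in several forms. Tran-Thanh et al. [11] divide a budget among tasks with different costs. Li and Liu [7] choose a limited number of workers by optimizing an error bound for linear weights. Ordering items by value per unit cost is the classical knapsack rule of Dantzig [2], and our use of the initial segment $K$ is the standard way to analyze it.

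The closest works to ours concern the error of a fixed set of voters. Berend and Kontorovich [1, Theorem 1(i)] proved $P(S)\le e^{-\Phi(S)/4}$; their committee potential is $\Phi(S)/2$. The pairing of opposite patterns also appears in their paper [1, Lemma 2], where it serves a lower bound. The second inequality of our Lemma 3.1 is equivalent to the single case of the Kearns–Saul inequality that their upper bound finally uses.

The product bound in (1) appears in Gao et al. [3] and Manino et al. [8]. Sevüktekin and Singer [10] derive it by exponential moments and remark that the Kearns–Saul inequality appears unnecessary for this voting rule. Kontorovich and Avital [6] extend it to asymmetric workers by bounding a minimum by a geometric mean. Our proof of Lemma 4.1 is the symmetric case of that idea, in which the geometric mean is constant and the sum becomes a count. As reported in [6], Manino et al. also showed that the product bound sharpens the bound of [1].

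We therefore claim no new inequality for a fixed set of voters. Our contributions are the reduction of all three CrowdSelect bounds to the single estimate (3), the resulting self-contained proof, and the corrections in Section 5.1.

## 7. CONCLUSION

Under the conventions (2), the error guarantee of CrowdSelect follows from one series comparison, one pairing of answer patterns, and one greedy estimate. The argument gives the McDiarmid and Chernoff bounds for all weights and the Hoeffding-Azuma bound for weights at most 1. Proposition 5.1 identifies the exact range of accuracies for the last of these.

Like the original analysis, ours assumes that the weights come from the true accuracies. A natural next step is to account for the prediction errors that arise when accuracies are estimated from workers' histories.

## 8. REFERENCES

[1] D. Berend and A. Kontorovich. Consistency of weighted majority votes. In *Proc. of NIPS*, 2014. Numbering follows arXiv:1312.0451.

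[2] G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 1957.

[3] C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *Proc. of ICML*, 2016.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[5] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Proc. of UAI*, 1998.

[6] A. Kontorovich and A. Avital. Sharp bounds on aggregate expert error. arXiv:2407.16642, 2024.

[7] H. Li and Q. Liu. Cheaper and better: Selecting good workers for crowdsourcing. arXiv:1502.00725, 2015.

[8] E. Manino, L. Tran-Thanh, and N. R. Jennings. On the efficiency of data collection for multiple naïve Bayes classifiers. *Artificial Intelligence*, 275:356–378, 2019.

[9] C. Qiu, A. C. Squicciarini, B. Carminati, J. Caverlee, and D. R. Khare. CrowdSelect: Increasing accuracy of crowdsourcing tasks through behavior prediction and user selection. In *Proc. of CIKM*, 2016.

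[10] N. C. Sevüktekin and A. C. Singer. Unsupervised opinion aggregation – a statistical perspective. arXiv:2308.10386, 2023.

[11] L. Tran-Thanh, M. Venanzi, A. Rogers, and N. R. Jennings. Efficient budget allocation with accuracy guarantees for crowdsourcing classification tasks. In *Proc. of AAMAS*, 2013.
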